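\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=15.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{condition}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CPE}{\mathrm{CPE}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Optimality of Jackknife Model\\[2pt]
Averaging for Composite Quantile Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small ABSTRACT}
\noindent
The main theorem of Wang and Zou (2019) states that delete-one cross-validation
gives asymptotically optimal weights for averaging composite quantile
regressions, even when the numbers of models, covariates and quantiles all
diverge. We give a short, self-contained proof. One moment inequality, applied
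first to the coefficients and then to the weights, replaces the limit
distribution theory, covering arguments and exponential inequalities of the
original. The proof uses fewer assumptions, removes the logarithm from the
growth condition, and gives a rate of convergence.

\medskip\noindent
KEY WORDS: Asymptotic optimality; Composite quantile regression; Convexity;
Cross-validation.

\section{Introduction}

Quantile regression (QR), due to Koenker and Bassett (1978), estimates a
conditional quantile by minimizing the check loss. Composite quantile regression
(CQR), due to Zou and Yuan (2008), fits several quantiles at once with a common
slope. In both cases one must decide which covariates to use.

Frequentist model averaging answers this question by weighting the predictions
of several candidate models. For least squares, Hansen (2007) chose the weights
by a Mallows criterion, and Hansen and Racine (2012) chose them by leave-one-out
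cross-validation (CV). The second method is called jackknife model averaging
(JMA). Its usual justification is asymptotic optimality in the sense of Li
(1987): the chosen weights predict as well, to first order, as the best weights.

Lu and Su (2015) obtained this property for QR, and Wang et al.\ (2023) treated
high-dimensional covariates. The CQR result is Theorem 3.1 of Wang and Zou
(2019).\footnote{All references are to the arXiv version. We have not consulted
the later journal article of the same title by You, Wang and Zou.}
Their proof follows Lu and Su and has three stages. It first derives a Bahadur
representation and a normal limit for each candidate estimator. It then uses
chi-square tail approximations to get a rate that is uniform over all delete-one
fits. Finally, it splits the error of the CV criterion into five terms and bounds
them using coverings, truncation and Bernstein's inequality.

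Later results for general losses take the convergence of the candidate fits as a
hypothesis; see Yu, Zhang and Liang (2024, Assumption 1), Gu, Liu and Zhang
(2025, Assumption 3.2) and Wan, Fang and Jiang (2025, Assumption 3). For the
check loss, Gu et al.\ refer back to Lu and Su, while Wan et al.\ verify their
hypothesis for twice differentiable losses and sub-Gaussian covariates. These
general theorems therefore do not replace the first two stages.

Our starting point is that those stages aim at much more than the theorem needs.
With $n$ observations and $M$ models, they seek uniformity over $nM$ fits at a
logarithmic cost. The growth conditions can in fact absorb a cost of
$(nM)^{1/8}$. This is what Markov's inequality and a union bound give under the
eight moments already assumed for the covariates. So a moment inequality for the
check loss on a Euclidean ball is enough. Since the weight simplex lies in the
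unit ball, the same inequality also handles the weights.

The tools themselves are known. The moment inequality is an instance of
symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and
Theorem 4.12), and we include its proof. Trapping the minimizer of a convex
function inside a sphere is a standard device (Hjort and Pollard, 1993), also
used by Wang and Zou. Van de Geer (2008) and Belloni and Chernozhukov (2011)
combine these tools for penalized estimators, and the latter control the Taylor
remainder in QR by a third moment, as we do. Wan et al.\ (2025) use
symmetrization over the weights. Our contribution is to show that these tools
alone give the whole delete-one theorem from its primitive assumptions.

Section 2 fixes the notation, Section 3 states the theorem, and Section 4
concludes. The assumptions and all proofs are in the appendices.

\section{Model framework and estimator}

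\subsection{Composite quantile regression}

The data $\mathcal D_n=\{(x_i,y_i):1\le i\le n\}$ are independent copies of a
pair $(x,y)$, which is itself independent of $\mathcal D_n$. For given levels
$\tau_1,\dots,\tau_K\in(0,1)$,
\begin{equation}\label{model}
y=\mu+\varepsilon,\qquad \mu=x^T\beta,\qquad
\mathrm P(\varepsilon\le b_k\mid x)=\tau_k\quad(1\le k\le K).
\end{equation}
The check loss $\rho_k(u)=u(\tau_k-\mathbf 1\{u\le0\})$ is convex, subadditive
and 1-Lipschitz. The conditional quantile $\mu+b_k$ minimizes
$t\mapsto\E\{\rho_k(y-t)\mid x\}$.

\subsection{Model averaging estimator}

Candidate model $m\in\{1,\dots,M\}$ uses a subvector $x_{(m)}$ of $x$ of length
$\tilde k_m$, and may be misspecified. Put $\bar k=\max_m\tilde k_m\ge1$ and
$z_m=(1,x_{(m)}^T)^T$, and let $z_{im}$ be the value of $z_m$ at observation
$i$. The models, the levels and the law of $(x,y)$ may all depend on $n$.

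A parameter $\theta=(a_1,\dots,a_K,\gamma^T)^T\in\mathbb R^{K+\tilde k_m}$ of
model $m$ consists of $K$ intercepts and one slope vector. With $\|\cdot\|$ the
Euclidean norm, write
\[
\theta[k]=(a_k,\gamma^T)^T,\qquad \|\theta\|_*=\max_{1\le k\le K}\|\theta[k]\|.
\]
Then $\|\cdot\|_*$ is a norm, and $z_m^T\theta[k]$ is the prediction at level
$\tau_k$. For $0\le i\le n$ let $I_i=\{1,\dots,n\}\setminus\{i\}$, and let
$\hat\theta_{im}$ be any measurable minimizer of
\[
\hat Q_{im}(\theta)=\frac1{|I_i|K}\sum_{j\in I_i}\sum_{k=1}^K
\rho_k\bigl(y_j-z_{jm}^T\theta[k]\bigr).
\]
Thus $i=0$ gives the full-sample fit and $i\ge1$ gives the delete-one fits. For
$w$ in the simplex $\W=\{w\in[0,1]^M:\sum_mw_m=1\}$, the averaged prediction at
level $\tau_k$ is $\sum_mw_mz_m^T\hat\theta_{0m}[k]$.

\section{Weight selection and asymptotic property}

\subsection{Leave-one-out CV criterion}

The JMA weight vector $\hat w$ is any measurable minimizer over $\W$ of
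\[
CV_n(w)=\frac1{nK}\sum_{i=1}^n\sum_{k=1}^K
\rho_k\Bigl(y_i-\sum_{m=1}^Mw_mz_{im}^T\hat\theta_{im}[k]\Bigr).
\]

\subsection{Asymptotic property of estimator}

Weights are judged by the composite prediction error on a new observation,
\[
\CPE_n(w)=\frac1K\sum_{k=1}^K\E\Bigl\{
\rho_k\Bigl(y-\sum_{m=1}^Mw_mz_m^T\hat\theta_{0m}[k]\Bigr)
\Bigm|\mathcal D_n\Bigr\}.
\]

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a3} of Appendix \ref{appA}, if
$\eta_n:=MK^2\bar k^2/n\to0$, then
\[
\frac{\CPE_n(\hat w)}{\inf_{w\in\W}\CPE_n(w)}=1+O_p(\eta_n^{1/4})=1+o_p(1).
\]
\end{thm}
\begin{proof}
The proof is in Appendix \ref{appD}.
\end{proof}

\begin{remark}
Wang and Zou (2019, Theorem 3.1) conclude $1+o_p(1)$ from $\eta_n\log n\to0$
and assumptions that imply ours (Remark \ref{compare}). Their theorem is
therefore contained in Theorem \ref{main}. Each of $M$, $K$ and $\bar k$ may
diverge, the models need not be nested, and correct models may be among them.
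\end{remark}

\section{Conclusions}

The optimality of JMA for CQR follows from the convexity and Lipschitz property
of the check loss, together with the curvature of its expectation. The
asymptotic normality and the logarithmic uniform rate in the auxiliary lemmas of
Wang and Zou are not needed, and we do not reprove them. We do not claim that
the rate $\eta_n^{1/4}$ is sharp. The estimator is unchanged, so we refer to
their paper for simulations and data examples.

\appendix

\section{Assumptions and Lemmas}\label{appA}

The pseudo-true parameter $\theta_m^*$ of model $m$ minimizes
\[
Q_m(\theta)=\frac1K\sum_{k=1}^K\E\rho_k\bigl(y-z_m^T\theta[k]\bigr).
\]
Let $f(\cdot\mid x)$ be the conditional density of $y$, and put
$A_{km}=\E\{f(z_m^T\theta_m^*[k]\mid x)\,z_mz_m^T\}$. Below, $c_0$ and $C_0$ are
positive constants that do not depend on $n$, $k$ or $m$. The letter $C$ denotes
a constant that depends only on $c_0$ and $C_0$ and may change from line to line.

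\begin{condition}\label{a1}
Model \eqref{model} holds with $\E|y|<\infty$ and $\E|\mu+b_k|\le C_0$. Each
coordinate of $x$ has eighth moment at most $C_0$.
\end{condition}

\begin{condition}\label{a2}
\emph{(i)} Almost surely, $f(\cdot\mid x)$ is bounded by $C_0$ and is
$C_0$-Lipschitz on $\mathbb R$.
\emph{(ii)} $\lambda_{\min}(A_{km})\ge c_0$ and
$\lambda_{\max}(\E z_mz_m^T)\le C_0$.
\end{condition}

\begin{condition}\label{a3}
$K^4\bar k^4\le C_0n$.
\end{condition}

\begin{remark}\label{compare}
These conditions follow from Assumptions 1--3 of Wang and Zou (2019). We read
their bounds as their proofs use them: the moment bounds are uniform in $n$, and
the bound on the derivative of the density is a bound on $|f'|$ on the real
line.

Assumption \ref{a1} follows from their Assumption 1, since $\E|y|<\infty$ is
already required for $Q_m$ and $\CPE_n$ to be finite. Assumption \ref{a2}
follows from their 2(i), their 2(ii) and the last condition of their 3(i).
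Their 3(i) also requires $K^4\bar k^4(\log n)^4/(n\underline c_{\bar B}^2)\to0$.
Here $\underline c_{\bar B}>0$ is a lower bound for the eigenvalues of a matrix
whose first diagonal entry is
$\E(\tau_1-\mathbf 1\{y\le z_m^T\theta_m^*[1]\})^2\le1$. Hence
$\underline c_{\bar B}\le1$, and Assumption \ref{a3} follows. We use none of
their other conditions.
\end{remark}

By Assumption \ref{a1} and Jensen's inequality,
\begin{equation}\label{mom}
\E\|z_m\|^8\le C\bar k^4.
\end{equation}
The first lemma is the moment inequality. The second lists three consequences of
one Taylor expansion.

\begin{lem}\label{maximal}
Let $\rho:\mathbb R\to\mathbb R$ be 1-Lipschitz and $q\in\{2,8\}$. Let
$(U_j,V_j)$, $1\le j\le N$, be independent copies of
$(U,V)\in\mathbb R\times\mathbb R^s$ with $\E\|V\|^q<\infty$, and put
$g_j(t)=\rho(U_j-V_j^Tt)-\rho(U_j)$. For every $r>0$,
\[
\Bigl\|\sup_{\|t\|\le r}\Bigl|\frac1N\sum_{j=1}^N\{g_j(t)-\E g_j(t)\}\Bigr|
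\Bigr\|_{L^q}\le\frac{8r}{\sqrt N}\,(\E\|V\|^q)^{1/q}.
\]
\end{lem}

\begin{lem}\label{pop}
Under Assumptions \ref{a1} and \ref{a2} there is $c_1>0$, depending only on
$c_0$ and $C_0$, such that for every $m$:
\begin{itemize}
\item[\emph{(i)}] $Q_m(\theta_m^*+v)-Q_m(\theta_m^*)\ge c_0\|v\|_*^2/(4K)$
whenever $\|v\|_*\le\bar r:=c_1\bar k^{-2/3}$;
\item[\emph{(ii)}] $\|\theta_m^*\|_*\le CK\bar k^{2/3}$;
\item[\emph{(iii)}] $\inf_{w\in\W}\CPE_n(w)\ge c_0^2/(12C_0^2)$.
\end{itemize}
\end{lem}

\section{Proof of Lemma \ref{maximal}}

All suprema are over the ball of radius $r$. Let $g_j'$ be independent copies of
the $g_j$, and let $\sigma_j$ be independent uniform signs. By Jensen's
inequality and the symmetry of $g_j-g_j'$,
\[
\Bigl\|\sup\Bigl|\sum_j(g_j-\E g_j)\Bigr|\Bigr\|_{L^q}
\le\Bigl\|\sup\Bigl|\sum_j\sigma_j(g_j-g_j')\Bigr|\Bigr\|_{L^q}
\le4\Bigl\|\sup\sum_j\sigma_jg_j\Bigr\|_{L^q}.
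\]
The last step holds because the suprema of $\pm\sum_j\sigma_jg_j$ and
$\pm\sum_j\sigma_jg_j'$ are nonnegative (take $t=0$) and all have the same law.

The right side does not decrease when the $g_j$ are replaced, one at a time, by
$h_j(t)=V_j^Tt$. To see this, condition on everything except $\sigma_j$, and let
$a(t)$ be the sum of the other terms. Put $G_\pm=\sup(a\pm g_j)\ge0$ and
$H_\pm=\sup(a\pm h_j)\ge0$. Since $|g_j|\le|h_j|$ and
$|g_j(t)-g_j(t')|\le|h_j(t)-h_j(t')|$,
\begin{align*}
\max(G_+,G_-)&=\sup(a+|g_j|)\le\max(H_+,H_-),\\
G_++G_-&=\sup_{t,t'}\{a(t)+a(t')+|g_j(t)-g_j(t')|\}\le H_++H_-.
\end{align*}
As $u\mapsto u^q$ is convex and increasing on $[0,\infty)$, these two
inequalities give $G_+^q+G_-^q\le H_+^q+H_-^q$, which proves the claim.

After all replacements the supremum equals $r\|\sum_j\sigma_jV_j\|$. Expand
$\|\sum_j\sigma_jV_j\|^q=(\sum_{j,l}\sigma_j\sigma_lV_j^TV_l)^{q/2}$. A term has
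mean zero unless its $q$ indices can be matched in equal pairs. At most
$(q-1)!!\,N^{q/2}\le2^qN^{q/2}$ terms remain, and each has mean at most
$\E\|V\|^q$ by H\"older's inequality. Taking $q$th roots and dividing by $N$
gives the lemma. \qed

\section{Proof of Lemma \ref{pop}}

We drop the index $m$. The function $t\mapsto\E\{\rho_k(y-t)\mid x\}$ has
derivative $\mathrm P(y\le t\mid x)-\tau_k$, so its second derivative is the
$C_0$-Lipschitz function $f(t\mid x)$. Expand it at $z^T\theta^*[k]$, take
expectations and average over $k$. The resulting linear term in $v$ vanishes,
because $\theta^*$ minimizes $Q$. Since $\lambda_{\min}(A_k)\ge c_0$, we obtain
for every $v$
\begin{equation}\label{taylor}
Q(\theta^*+v)-Q(\theta^*)\ge\frac1K\sum_{k=1}^K
\Bigl\{\frac{c_0}2\|v[k]\|^2-\frac{C_0}6\E|z^Tv[k]|^3\Bigr\}.
\end{equation}

(i) By H\"older's inequality, Assumption \ref{a2}(ii) and \eqref{mom},
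\[
\E|z^Tu|^3\le(\E|z^Tu|^2)^{5/6}(\E|z^Tu|^8)^{1/6}\le C\bar k^{2/3}\|u\|^3.
\]
If $c_1$ is small enough and $\|v\|_*\le\bar r$, the $k$th summand in
\eqref{taylor} is therefore at least $c_0\|v[k]\|^2/4$. Keep only a summand with
$\|v[k]\|=\|v\|_*$.

(ii) We may assume $\|\theta^*\|_*>\bar r$. Apply (i) at distance $\bar r$ along
the segment from $\theta^*$ to $0$. Convexity, followed by the optimality of the
true conditional quantiles, gives
\[
\frac{c_0\bar r}{4K}\|\theta^*\|_*\le Q(0)-Q(\theta^*)
\le\frac1K\sum_{k=1}^K\E\{\rho_k(y)-\rho_k(y-\mu-b_k)\}
\le\max_k\E|\mu+b_k|\le C_0.
\]

(iii) In \eqref{taylor}, let $v$ change only the $k$th intercept, by $-t$. By
subadditivity the left side is at most $\rho_k(t)/K$, so
$\rho_k(t)\ge c_0t^2/2-C_0|t|^3/6$. Taking $t=\pm c_0/C_0$ gives
$\min(\tau_k,1-\tau_k)\ge c_0^2/(3C_0)$. Since $f\le C_0$, we also have
$\mathrm P(|y-a|>u\mid x)\ge1-2C_0u$ for all real $a$ and all $u\ge0$. Hence
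\[
\E\{\rho_k(y-a)\mid x\}\ge\frac{c_0^2}{3C_0}\,\E(|y-a|\mid x)
\ge\frac{c_0^2}{3C_0}\cdot\frac1{4C_0}.
\]
Given $x$ and $\mathcal D_n$, the averaged prediction is such a number $a$. This
proves (iii). \qed

\section{Proof of Theorem \ref{main}}\label{appD}

Put $r_n=(nM)^{1/8}K(\bar k/n)^{1/2}$, so that $r_n^8=MK^8\bar k^4/n^3$. By
Assumption \ref{a3},
\begin{equation}\label{rates}
(r_n\bar k^{2/3})^8\le\eta_n\Bigl(\frac{K^4\bar k^4}n\Bigr)^2\to0,\qquad
(r_nM^{1/8}\bar k^{1/2})^8=\eta_n^2\,\frac{K^4\bar k^4}n\le C_0\eta_n^2.
\end{equation}

\emph{Step 1: the coefficients.} We show that
\begin{equation}\label{delta}
\Delta:=\max_{0\le i\le n}\max_{1\le m\le M}\|\hat\theta_{im}-\theta_m^*\|_*
=O_p(r_n).
\end{equation}
Fix $L>0$ and let $r=Lr_n$. By \eqref{rates}, $r\le\bar r$ for large $n$. Put
\[
S_{im}=\sup_{\|v\|_*\le r}
\bigl|(\hat Q_{im}-Q_m)(\theta_m^*+v)-(\hat Q_{im}-Q_m)(\theta_m^*)\bigr|.
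\]
This is at most the average over $k$ of the suprema in Lemma \ref{maximal} with
$\rho=\rho_k$, $U=y-z_m^T\theta_m^*[k]$, $V=z_m$ and $N=|I_i|\ge n-1$.
Minkowski's inequality and \eqref{mom} give $\E S_{im}^8\le Cr^8\bar k^4/n^4$.
By Markov's inequality and a union bound,
\[
\mathrm P\Bigl(\max_{i,m}S_{im}\ge\frac{c_0r^2}{4K}\Bigr)
\le(n+1)M\,\frac{CK^8\bar k^4}{n^4r^8}\le\frac C{L^8}.
\]
Outside this event, Lemma \ref{pop}(i) shows that each $\hat Q_{im}$ is strictly
larger on the sphere $\|\theta-\theta_m^*\|_*=r$ than at its center. By
convexity, all its minimizers lie inside the sphere. This proves \eqref{delta}.

\medskip
\emph{Step 2: replacing the fits by their targets.} For $w\in\mathbb R^M$ define
\[
\hat R(w)=\frac1{nK}\sum_{i=1}^n\sum_{k=1}^K
\rho_k\Bigl(y_i-\sum_{m=1}^Mw_mz_{im}^T\theta_m^*[k]\Bigr),\qquad
R(w)=\E\hat R(w),
\]
and put $Z_m=n^{-1}\sum_{i=1}^n\|z_{im}\|$. Since $\rho_k$ is 1-Lipschitz, every
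$w\in\W$ satisfies
\[
|CV_n(w)-\hat R(w)|\le\Delta\max_mZ_m,\qquad
|\CPE_n(w)-R(w)|\le\Delta\max_m\E Z_m.
\]
By Jensen's inequality, $\E\max_mZ_m^8\le\sum_m\E\|z_m\|^8\le CM\bar k^4$. Both
right sides are therefore $O_p(r_nM^{1/8}\bar k^{1/2})$ by \eqref{delta}, and
this is $O_p(\eta_n^{1/4})$ by \eqref{rates}.

\medskip
\emph{Step 3: the weights.} The simplex $\W$ lies in the Euclidean unit ball.
Apply Lemma \ref{maximal} with $q=2$, $r=1$, $\rho=\rho_k$, $U=y$ and
$V=(z_m^T\theta_m^*[k])_{m\le M}$. By Assumption \ref{a2}(ii) and Lemma
\ref{pop}(ii), $\E\|V\|^2\le CMK^2\bar k^{4/3}\le Cn\eta_n$. Averaging over $k$
gives
\[
\sup_{w\in\W}|\hat R(w)-R(w)-\xi|=O_p(\eta_n^{1/2}),\qquad
\text{where }\xi=\hat R(0)-R(0).
\]

Steps 2 and 3 show that
$D:=\sup_{w\in\W}|CV_n(w)-\xi-\CPE_n(w)|=O_p(\eta_n^{1/4})$. Since $\hat w$
minimizes $CV_n$, every $w\in\W$ satisfies
\[
\CPE_n(\hat w)\le CV_n(\hat w)-\xi+D\le CV_n(w)-\xi+D\le\CPE_n(w)+2D.
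\]
Thus $0\le\CPE_n(\hat w)-\inf_{\W}\CPE_n\le2D$. Divide by $\inf_{\W}\CPE_n$,
which is bounded away from zero by Lemma \ref{pop}(iii). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile
regression in high-dimensional sparse models. \emph{Annals of Statistics} 39,
82--130.
\item Gu, D., Liu, Q. and Zhang, X. (2025). Model averaging under flexible loss
functions. arXiv:2501.09924.
\item Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica}
75, 1175--1189.
\item Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging.
\emph{Journal of Econometrics} 167, 38--46.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Technical report; arXiv:1107.3806.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles.
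\emph{Econometrica} 46, 33--50.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$,
cross-validation and generalized cross-validation: discrete index set.
\emph{Annals of Statistics} 15, 958--975.
\item Lu, X. and Su, L. (2015). Jackknife model averaging for quantile
regressions. \emph{Journal of Econometrics} 188, 40--58.
\item van de Geer, S. A. (2008). High-dimensional generalized linear models and
the lasso. \emph{Annals of Statistics} 36, 614--645.
\item Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging
via cross-validation. arXiv:2506.08451.
\item Wang, M., Zhang, X., Wan, A. T. K., You, K. and Zou, G. (2023). Jackknife
model averaging for high-dimensional quantile regression. \emph{Biometrics} 79,
178--189.
\item Wang, M. and Zou, G. (2019). Jackknife model averaging for composite
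quantile regression. arXiv:1910.12209.
\item Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model averaging
with a general loss function based on cross-validation. arXiv:2412.09804.
\item Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle
model selection theory. \emph{Annals of Statistics} 36, 1108--1126.
\end{list}

\end{document}
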